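# Sharp thresholds for LIPO in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LIPO algorithm of Malherbe and Vayatis (2017) maximizes a $k$-Lipschitz function by sampling uniformly among the points that can still be maximizers. If the function decreases at rate $c$ around its maximum, the error decays like $e^{-n/\Lambda}$. Their analysis places $\Lambda$ between $d$ and roughly $(16K\sqrt d)^d$, where $K=k/c$. We show how far these guarantees can be improved. First, on the Euclidean ball and for *every* Lipschitz function, LIPO has with high probability exactly the error of pure random search during its first $\varphi^{d/2-o(d)}$ evaluations, where $\varphi$ is the golden ratio. Second, for the sphere function we find the exact threshold $(\sin\theta)^{-d}$ at which the two methods separate. It is given by $2K\sin(\theta/2)+\sin\theta=1$. The error jumps at this threshold, and it collapses to zero when $K=1$ or $K\ge3$. Third, the best base that can replace $16K\sqrt d$ lies between $2K$ and $2.33K$. Our explicit lower bound is its exact value unless the classical lower bound on spherical codes can be improved exponentially.

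## 1. Introduction

Since Piyavskii (1972) and Shubert (1972), the Lipschitz constant has been used in global optimization to discard regions that cannot contain a maximizer. LIPO (Malherbe and Vayatis, 2017) is the simplest randomized method of this kind. It draws uniform points and skips those that lie in a discarded region. Malherbe and Vayatis proved that it is never slower than Pure Random Search (PRS), and that it converges exponentially fast on functions with a sharp maximum.

Their bounds leave the role of the dimension open. The upper bound needs about $(16K\sqrt d)^d$ evaluations to reduce the error by a constant factor. The lower bound allows $d$ evaluations to suffice, as they do for the idealized Pure Adaptive Search of Zabinsky and Smith (1992).

We address two questions: (i) after how many evaluations does LIPO begin to improve on PRS, and (ii) what is the best constant in its exponential rate? For the first, we prove a lower bound that holds for each individual Lipschitz function on the ball, and we compute the exact threshold for the sphere function. For the second, we give a lower bound and an upper bound whose gap comes entirely from the unknown size of optimal spherical codes.

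Section 2 sets up the problem. Section 3 treats question (i). Section 4 treats question (ii), considers the adaptive algorithm AdaLIPO, and compares the results with earlier work. The proofs are in the Appendix.

## 2. Setup and preliminary results

### 2.1 Setup and notations

**Setup.** Let $\mathcal X\subset\mathbb R^d$ be compact and convex with non-empty interior, and let $\mu$ be the uniform probability on $\mathcal X$. Let $f\in\mathrm{Lip}(k)$, the class of $k$-Lipschitz functions on $\mathcal X$.

LIPO reads independent *proposals* $Y_1,Y_2,\dots$ with law $\mu$. Suppose that it has evaluated $X_1,\dots,X_t$. The *exclusion ball* of $X_i$ is the open ball with center $X_i$ and radius
$$\frac1k\Big(\max_{l\le t}f(X_l)-f(X_i)\Big).$$
A proposal is rejected if it lies in an exclusion ball, and is evaluated otherwise. Thus $X_{t+1}$ is uniform on the non-excluded part of $\mathcal X$. PRS evaluates every proposal. We run both methods on the same proposals and write their errors after $n$ evaluations as
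$$r_n=\max_{\mathcal X}f-\max_{i\le n}f(X_i),\qquad r_n'=\max_{\mathcal X}f-\max_{i\le n}f(Y_i).$$
If LIPO never accepts $n$ proposals, it has almost surely found the maximum, and we set $r_n=0$.

For $0<c\le k$, let $\mathcal F(k,c)$ be the class of $f\in\mathrm{Lip}(k)$ that have a maximizer $x^\star$ with
$$f(x^\star)-f(x)\ge c\,|x-x^\star|\qquad\text{for all }x\in\mathcal X.$$
This is Condition 1 of Malherbe and Vayatis with $\kappa=1$. We write $K=k/c$.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\mathbb B=B(0,1)$. The largest number of unit vectors of $\mathbb R^d$ with pairwise angles at least $\theta$ is $A(d,\theta)$. An event holds *with high probability* if its probability tends to $1$ as $d\to\infty$ with the other parameters fixed.

### 2.2 Preliminary results

For $f\in\mathcal F(k,c)$, Malherbe and Vayatis proved that each of the following bounds holds with probability at least $1-\delta$:
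$$r_n\le k\operatorname{diam}(\mathcal X)\exp\left(-\frac{n\ln2}{(8K)^d\big(\ln(n/\delta)+2(2\sqrt d)^d\big)}\right),\tag{1}$$
$$r_n\ge c\operatorname{rad}(\mathcal X)\exp\left(-\frac{n+\sqrt{2n\ln(1/\delta)}+\ln(1/\delta)}{d}\right).\tag{2}$$
Here $\operatorname{rad}(\mathcal X)$ is the inner radius.

A rejected proposal is worse than the current best point. The best proposal read so far has therefore always been evaluated, and $r_n\le r_n'$. The next lemma gives a criterion for equality.

**Lemma 1** (Coupling). *Let $\mathcal E_m$ be the union of the exclusion balls after $m$ proposals, and let $\delta\in(0,1)$. If $\mathbb E\,\mu(\mathcal E_{2n})\le\delta^2$, then $\mathbb P(r_n=r_n')\ge1-3\delta$.*

## 3. Comparison with Pure Random Search

In this section the domain is $\mathcal X=\mathbb B$, except in Remark 3.

### 3.1 Arbitrary Lipschitz functions

Lower bounds in global optimization usually exhibit one hard function. The next result says that, for exponentially many evaluations, no function lets LIPO gain anything over PRS.

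**Theorem 2** (No gain on any function). *Let $\varphi=(1+\sqrt5)/2$ and $1<b<\sqrt\varphi=1.272\ldots$ Then*
$$\lim_{d\to\infty}\ \inf_{f\in\mathrm{Lip}(k)}\ \inf_{n\le b^d}\ \mathbb P(r_n=r_n')=1.$$

The proof starts from the fact that exclusion balls never meet the set of points better than the current best. It then shows, through an entropy form of the Blaschke–Santaló inequality, that randomly centered balls which avoid a set of that volume cover almost nothing.

**Remark 3** (The cube). The same conclusion holds on $[0,1]^d$ with $b=1.04$. By Gaussian concentration, $f/k$ differs from its median by more than $t$ with probability at most $e^{-\pi t^2}$. Take $\pi t^2=0.04\,d$. With high probability, all exclusion balls created by the first $2n$ proposals have radius at most $2t$. Each then has volume at most $(0.32e)^{d/2}<0.94^d$, and Lemma 1 applies.

### 3.2 Radial functions

For radial functions the waiting time is longer and has an explicit form.

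**Proposition 4** (Radial lower bound). *Let $\psi:[0,1]\to\mathbb R$ be nondecreasing, non-constant and $1$-Lipschitz, and let $f(x)=-k\,\psi(|x|)$. Let $\theta\in(0,\pi/2)$ be the unique solution of*
$$\psi(1)-\psi(\sin\theta)=2\sin(\theta/2).$$
*If $1<b<1/\sin\theta$ and $n\le b^d$, then $r_n=r_n'$ with high probability.*

Our main result shows that this threshold is exact for the sphere function, which is the first example of Malherbe and Vayatis.

**Theorem 5** (Cutoff for the sphere function). *Run LIPO with constant $k=K\ge1$ on $f(x)=1-|x|$. Define $\theta\in(0,\pi/2)$, $b_{\rm s}$ and $q\in[0,1)$ by*
$$2K\sin(\theta/2)+\sin\theta=1,\qquad b_{\rm s}=\frac1{\sin\theta},\qquad q=\frac{K^2-1}{K^2-\sin^2\theta}.$$
*Let $n=\lfloor b^d\rfloor$ and let $d\to\infty$.*

1. *If $1<b<b_{\rm s}$, then $r_n=r_n'$ with high probability, and $r_n\to1/b$ in probability.*
2. *If $b>b_{\rm s}$, then for every $\varepsilon>0$ we have $r_n\le q/b_{\rm s}+\varepsilon$ with high probability.*
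3. *If $b>b_{\rm s}$ and either $K=1$ or $K\ge3$, then $r_n\to0$ in probability.*

For example, $b_{\rm s}\approx2.034$ at $K=1$ and $b_{\rm s}\approx4.024$ at $K=3$. For large $K$,
$$b_{\rm s}=K+1+\frac1{8K}+O(K^{-2}).$$
The case $K=1$ is striking because the constant is exact and the function is concave. Even so, LIPO gains nothing on PRS during $2.03^d$ evaluations, while $2.04^d$ evaluations reach any fixed accuracy.

**Remark 6** (Mechanism). After $(\sin\theta)^{-d}$ proposals, the best norm is about $\sin\theta$, and a typical unit vector is at angle about $\theta$ from the nearest proposal. The equation in Theorem 5 says that the exclusion balls centered near the unit sphere have just become large enough to cover it. As the best value improves, the same balls grow and clear the domain down to radius $q$. The argument then restarts on the sphere of radius $q$. The main difficulty is that rejected proposals create no ball, so earlier balls could suppress the evaluations needed later. The condition $K\ge3$ is used only to rule this out.

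## 4. The best constant in the fast rate

### 4.1 Convergence analysis

The following upper bound holds on every domain, wherever the maximizer lies.

**Theorem 7** (Fast rate). *Let $f\in\mathcal F(k,c)$, and let $\theta\in(0,\pi/2)$ satisfy $\lambda:=1/K-2\sin(\theta/2)>0$. For all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$r_n\le2k\operatorname{diam}(\mathcal X)\exp\left(-\frac{\lambda}{3d+3}\cdot\frac{n}{A(d,\theta)+2e\lambda^{-d}\ln(2/\delta)}\right).$$

Let $b^\star(K)$ be the infimum of the numbers $b>1$ such that, for all large $d$,
$$\mathbb P\Big(r_n\le2k\operatorname{diam}(\mathcal X)\,e^{-n/b^d}\Big)\ge\frac12$$
for every domain $\mathcal X$, every $f\in\mathcal F(k,c)$ and every $n$. This is the best base that can replace $16K\sqrt d$ in (1).

**Corollary 8** (Optimal base). *Let $\theta_K\in(0,\pi/2)$ solve $2\sin(\theta_K/2)+\sin\theta_K=1/K$. For every $K\ge1$,*
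$$2K<\frac1{\sin\theta_K}\le b^\star(K)\le2.33\,K.$$
*Moreover, $b^\star(K)=1/\sin\theta_K$ unless $\limsup_{d\to\infty}A(d,\theta_K)^{1/d}>1/\sin\theta_K$.*

The inequality $A(d,\theta)\ge(\sin\theta)^{-d+o(d)}$ is the classical Chabauty–Shannon–Wyner bound (see Shannon, 1959). The improvements known to us are by polynomial factors only (see Campos et al., 2023). Any family of instances with a larger base than ours would therefore yield exponentially larger spherical codes.

### 4.2 Fixed dimension and unknown Lipschitz constant

One may ask whether the exponential cost is only an initial delay. The answer depends on whether the Lipschitz constant is known exactly.

We also cover AdaLIPO, which mixes uniform evaluations with LIPO steps that use an estimated constant from a fixed grid. Malherbe and Vayatis showed that the uniform evaluations eventually identify the smallest grid value $k_{i^\star}$ for which $f\in\mathrm{Lip}(k_{i^\star})$. The estimate is therefore almost surely equal to $k_{i^\star}$ after a finite time.

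**Theorem 9** (Long-run rate). *Fix $d$ and a domain $\mathcal X$ with $0$ in its interior, and let $f(x)=1-|x|$.*

1. *For LIPO with $k=1$, almost surely $n^{-1}\ln r_n\to-1/d$.*
2. *Let $K>1$ and $\gamma=\big(1+(1+\sqrt{K^2-1})^2\big)^{1/2}$. For LIPO with $k=K$, and for AdaLIPO with $k_{i^\star}=K$, almost surely*
$$\liminf_{n\to\infty}\frac{\ln r_n}{n}\ge-\frac{12}{\gamma^d}\ln\frac{2K\gamma}{K-1}.$$

By the first part, the exponent in (2) is attained, so it cannot be improved as a statement about all $n$ and all $f$. Since $\gamma>\max(K,\sqrt2)$, the second part shows that any fixed overestimate of the Lipschitz constant makes the exponent exponentially small in $d$.

### 4.3 Comparison with existing works

**Algorithms.** Uniform sampling from the region left by Lipschitz exclusions was introduced by Baritompa et al. (1995) under the name Pure Localisation Search. They proposed it as a practical approximation of Pure Adaptive Search and analyzed it on a class of univariate functions. Theorem 2 shows that in high dimension it behaves like PRS for exponentially long, on every function on the ball. Fourati et al. (2025) replace the constant in the acceptance rule by an increasing sequence. Our results do not cover their method.

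**Results.** The spike argument of Malherbe and Vayatis gives $b^\star(K)\ge K$. Counting separated evaluations, as we do in Theorem 7, is a standard method for deterministic algorithms (Munos, 2014; Bouttier et al., 2020). Bachoc et al. (2021) and Zhao (2026) characterize the cost of *certified* optimization up to factors that depend on the dimension. Such characterizations do not determine exponential bases, and we know of no earlier sharp high-dimensional threshold for LIPO. Table 1 summarizes the comparison.

| Quantity | Malherbe and Vayatis (2017) | This paper |
|---|---|---|
| Gain over PRS, arbitrary $f$ on $\mathbb B$ | never negative | none before $1.272^d$ evaluations |
| Base for the sphere function on $\mathbb B$ | between $1$ and $16K\sqrt d$ | threshold exactly at $b_{\rm s}$ |
| Base over $\mathcal F(k,c)$ | between $K$ and $16K\sqrt d$ | between $1/\sin\theta_K>2K$ and $2.33K$ |
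| Lower bound for AdaLIPO | none | long-run base at least $\gamma$ |

*Table 1: Dependence on the dimension.*

## 5. Conclusion

The fast rate of LIPO can be freed of its factor $d^{d/2}$, but its base cannot be reduced to $2K$. On the ball, its advantage over PRS appears only after exponentially many evaluations, whatever the function.

Three points remain open. We have not proved part 3 of Theorem 5 for $1<K<3$. We do not claim that $\sqrt\varphi$ is optimal in Theorem 2, where the best constant lies between $1.272$ and $2.04$. Finally, the equality in Corollary 8 depends on the open problem on spherical codes.

## Appendix A. Preliminary results

**Proof of Lemma 1.** The sets $\mathcal E_m$ increase with $m$. The expected number of rejections among the first $2n$ proposals is therefore at most $2n\delta^2$. With probability at least $1-2\delta$ there are at most $n\delta$ rejections, and then LIPO's first $n$ evaluations are among the first $n+\lfloor n\delta\rfloor$ proposals. By exchangeability, the largest value of $f$ on these proposals is attained among the first $n$ with probability at least $1-\delta$. When both events hold, $r_n=r_n'$. ∎

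**Axial coordinates.** Let $d\ge3$ and fix $x\ne0$. For $y\in\mathbb B$, let $\xi(y)=\langle y,x\rangle/|x|$, let $y_\perp$ be the component of $y$ orthogonal to $x$, and let $v(y)=|y_\perp|$. Under $\mu$, the pair $(\xi,v)$ has density $C_dv^{d-2}$ on the unit half-disc, where
$$C_d=(d-1)\frac{\operatorname{vol}_{d-1}(\mathbb B^{d-1})}{\operatorname{vol}_d(\mathbb B^d)}\in\Big[1,\frac{d(d-1)}2\Big].$$
The direction of $y_\perp$ is uniform and independent of $(\xi,v)$. It follows that, for $u,\eta>0$,
$$\mu(v\le u)\le d\,u^{d-1},\qquad\int(v+\eta)^{-d}\,d\mu\le d^2\eta^{-2}(1+\eta)^{2-d}.\tag{3}$$

For $0\le u\le R$, define
$$\Delta(s,R,u)^2=s^2+R^2-2s\sqrt{R^2-u^2}=\big(s-\sqrt{R^2-u^2}\big)^2+u^2.$$
The function $\Delta$ increases with $u$. If $|x|=s$, $|y|=R$ and $v(y)\ge u$, then $|x-y|\ge\Delta(s,R,u)$.

**Entropy.** For a random vector $U$ in $\mathbb R^d$ with differential entropy $h(U)$, put
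$$N(U)=\sqrt{\frac d{2\pi e}}\;e^{h(U)/d}.$$
Define $N(U|V)$ in the same way from the conditional entropy. The chain rule and the maximum entropy property of the Gaussian give, for every measurable $g$,
$$N(U)N(V|U)=N(V)N(U|V),\qquad N(U|V)^2\le\mathbb E|U-g(V)|^2.\tag{4}$$
In particular, $N(U)^2\le\mathbb E|U|^2-|\mathbb EU|^2$. If $U$ is uniform on $S\subset\mathbb B$, Stirling's formula gives $N(U)=(1+o(1))\,\mu(S)^{1/d}$.

We use the following theorem of Fathi (2018). If $\nu_1,\nu_2$ are probability measures on $\mathbb R^d$, one of which is centered, and $\Gamma$ is the standard Gaussian measure, then
$$W_2(\nu_1,\nu_2)^2\le2\,\mathrm{KL}(\nu_1\|\Gamma)+2\,\mathrm{KL}(\nu_2\|\Gamma).$$

**Lemma 10.** *Two bounded random vectors $U,V$ with finite entropies can be coupled so that*
$$\mathbb E\langle U,V\rangle\ge N(U)N(V)-|\mathbb EU|\,|\mathbb EV|.$$

*Proof.* By translation it suffices to treat centered vectors. Let $T$ be the maximum of $\mathbb E\langle U,V\rangle$ over couplings. Apply Fathi's inequality to $tU$ and $V$. The second moments cancel, which leaves
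$$tT\ge d\ln t+h(U)+h(V)-d\ln(2\pi)=d\ln\frac{e\,t\,N(U)N(V)}d.$$
Take $t=d/(N(U)N(V))$. ∎

## Appendix B. Proofs of Section 3

Theorem 2 rests on a bound for the Voronoi cell of a typical point against an arbitrary set.

**Lemma 11.** *Fix $\rho\in(\varphi^{-1/2},1)$. For a Borel set $S\subset\mathbb B$ with $\mu(S)=\rho^d$, put*
$$V(x)=\{y\in\mathbb B:|x-y|<\operatorname{dist}(y,S)\},\qquad W=\{x\in\mathbb B:\mu(V(x))\ge\rho^d\}.$$
*Then $\sup_S\mu(W)\to0$ as $d\to\infty$.*

*Proof.* Suppose that $\mu(W)$ stays bounded away from zero along a sequence of dimensions and sets. Let $X$ be uniform on $W$. Given $X$, let $Y$ be uniform on $V(X)$. Let $Z$ be uniform on $S$.

We have $N(X)\to1$, and hence $\mathbb E|X|^2\to1$ and $|\mathbb EX|\to0$. We also have
$$\liminf N(Y|X)\ge\rho,\qquad N(Z)\to\rho,\qquad\limsup|\mathbb EZ|\le\sqrt{1-\rho^2}.$$
Pass to a subsequence along which $\mathbb E\langle X,Y\rangle\to\alpha$, $|\mathbb EY|\to\beta$ and $N(Y)\to p$. Set $Q=1-\alpha^2-\beta^2$.

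First, predict $Y$ by $\mathbb EY+\alpha X$ in (4). This gives $\rho^2\le Q$.

Next, predict $X$ by $\alpha(Y-\mathbb EY)/(1-\beta^2)$. This gives $\limsup N(X|Y)^2\le Q/(1-\beta^2)$. By the chain rule,
$$\rho^2\le\frac{p^2Q}{1-\beta^2}.\tag{5}$$

Finally, for every coupling of $Y$ and $Z$,
$$\mathbb E|X-Y|^2\le\mathbb E\operatorname{dist}(Y,S)^2\le\mathbb E|Z-Y|^2.$$
Since $\mathbb E|X|^2\to1$ and $|Z|\le1$, this implies $\mathbb E\langle Z,Y\rangle\le\alpha+o(1)$. Lemma 10 then gives $p\rho\le\alpha+\beta\sqrt{1-\rho^2}$. By Cauchy–Schwarz and $\rho^2\le Q$,
$$p^2\rho^2\le\frac{\alpha^2+\rho^2\beta^2}{\rho^2}\le\frac{\alpha^2+Q\beta^2}{\rho^2}=\frac{(1-Q)(1-\beta^2)}{\rho^2}.$$

Combined with (5), this gives $\rho^6\le Q(1-Q)$. Since $Q\ge\rho^2>1/2$, the right side is at most $\rho^2(1-\rho^2)$. Hence $\rho^4+\rho^2\le1$, that is, $\rho^2\le1/\varphi$. This is a contradiction. ∎

**Proof of Theorem 2.** Choose $\rho\in(\varphi^{-1/2},1/b)$. Choose $S$ with $\mu(S)=\rho^d$ such that $f(z)\ge f(y)$ for all $z\in S$ and $y\notin S$.

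Suppose that none of the first $2n$ proposals lies in $S$. By the Lipschitz property, the exclusion ball of an evaluated point $y$ then has radius at most $\operatorname{dist}(y,S)$. So $x$ can be excluded only if some proposal lies in $V(x)$. It follows that
$$\mathbb E\,\mu(\mathcal E_{2n})\le2n\rho^d+\mu(W)+2n\rho^d.$$
By Lemma 11, this tends to zero uniformly in $f$ and in $n\le b^d$. Lemma 1 concludes the proof. ∎

**Proof of Proposition 4.** Choose $\rho\in(\sin\theta,1/b)$. Since $\Delta(1,1,\sin\theta)=2\sin(\theta/2)$, we have
$$\eta:=\Delta(1,1,\rho)-\psi(1)+\psi(\rho)>0.$$
With probability at least $1-2n\rho^d$, none of the first $2n$ proposals lies in $B(0,\rho)$. All exclusion radii are then at most $\psi(1)-\psi(\rho)$.

Let $|x|\ge1-\eta$, and let $y\in\mathbb B$ satisfy $v(y)\ge\rho$. Then
$$|x-y|\ge\Delta(1,|y|,\rho)-\eta\ge\Delta(1,1,\rho)-\eta=\psi(1)-\psi(\rho),$$
so $y$ does not exclude $x$. By (3),
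$$\mathbb E\,\mu(\mathcal E_{2n})\le2n\rho^d+(1-\eta)_+^d+2nd\rho^{d-1}\longrightarrow0,$$
and Lemma 1 applies. ∎

**Proof of Theorem 5.** Part 1 follows from Proposition 4 with $\psi(t)=t/K$, because the smallest norm among $\lfloor b^d\rfloor$ uniform points tends to $1/b$ in probability. We prove parts 2 and 3 in four steps.

*Step 1: deterministic estimates.* Write $m=\sin\theta$. For all $s,R\ge0$,
$$\Delta(s,R,mR)^2-\frac{(R-ms)^2}{K^2}=\Big(1-\frac{m^2}{K^2}\Big)(s-R)(s-qR).\tag{6}$$
Indeed, both sides are quadratic forms in $(s,R)$. They have the same coefficients of $s^2$ and $R^2$, and both vanish at $s=R$.

If $K<3$, set $\tau(s)=ms$. If $K\ge3$, set
$$\tau(s)=ms+\frac{P(s)}{2m},\qquad P(s)=\Big(1-\frac{m^2}{K^2}\Big)(1-s)(s-q)\qquad(q\le s\le1),$$
and extend $\tau$ to $(0,1]$ by $\tau(qs)=q\tau(s)$. In both cases $\tau$ is continuous and $\tau(s)\ge ms$. We will show that points of norm $s$ are excluded after about $\tau(s)^{-d}$ proposals.

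**Lemma 12.** *Let $a=1$, or let $K\ge3$ and $a=q^j$ with $j\ge1$. Put $\sigma(R)=\tau(\max(R,a))$. Let $x\ne0$ have norm $s\in[qa,a]$. Then:*

- *(a) $\tau(s)\le ma$.*
- *(b) $K\Delta(s,a,ma)\le a-\tau(s)$.*
- *(c) $K\Delta(a,R,\sigma(R))\ge R-ma$ for all $R\in[ma,1]$.*
- *(d) For $w\in\mathbb B$, put $L(w)^2=|w|^2+a^2-2a\,\xi(w)\cos\theta$. If $KL(w)\le|w|-ma$, then $K|w-x|\le|w|-\tau(s)$.*

To read the lemma, consider the ring of points of norm $a$ at angle $\theta$ from $x$. By (b), one evaluation on this ring will exclude $x$. By (c), the ring is typically not excluded too early. By (d), a single ball that covers a substantial part of the ring will exclude $x$ itself.

*Proof.* For $K\ge3$ we use the following bounds. The definition of $\theta$ gives $Km=(1-m)\cos(\theta/2)$. Hence $m\le1/4$, $\cos^2(\theta/2)\ge0.98$ and $Km\ge0.74$. Also,
$$1-q=\frac{1-m^2}{K^2-m^2}\le\frac1{K^2}.$$

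*(a) and (b).* By homogeneity we may take $a=1$. For $K<3$, (a) is clear and (b) follows from (6). For $K\ge3$,
$$P(s)\le\frac{1-s}{K^2}\le2m^2(1-s),$$
which proves (a). By (6), $K^2\Delta(s,1,m)^2=(1-ms)^2-K^2P(s)$. Moreover,
$$(1-ms)^2-(1-\tau(s))^2\le2(\tau(s)-ms)=\frac{P(s)}m\le K^2P(s).$$
This proves (b).

*(c).* Note that $\sigma(R)\le R$ on $[ma,1]$, using (a) and $m\le q$ when $K\ge3$. If $R\le a$ or $qR\ge a$, the claim follows from $\sigma(R)\ge mR$ and (6) with $s=a$.

Otherwise $K\ge3$, and we may rescale so that $a=q$ and $q<R<1$. By (6),
$$\Delta(q,R,mR)^2=\frac{(R-mq)^2}{K^2}-qP(R).$$
Replacing $mR$ by $\tau(R)$ increases the left side by
$$2q\Big(\sqrt{R^2-m^2R^2}-\sqrt{R^2-\tau(R)^2}\Big)\ge q\,\frac{\tau(R)^2-m^2R^2}{R}\ge qP(R).$$

*(d).* Rescale so that $a=1$, and write $R=|w|$ and $L=L(w)$.

Suppose first that $K<3$. Then $m\le R\le1$, and (6) gives
$$L^2\ge\Delta(1,R,mR)^2\ge\frac{(R-m)^2}{K^2}.$$
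Equality holds throughout only if $w=x/|x|$. For this $w$ we have $|w-x|=1-s\le\Delta(s,1,m)$, and (b) applies.

Suppose now that $K\ge3$. By (a), it suffices to show that $|w-x|\le L$. Since $L<R$, we have $\xi(w)>0$. Put $p=\cos\theta-s$ and $z=\xi(w)-\cos\theta$. Then
$$L^2-|w-x|^2=1-s^2-2p\,\xi(w)=m^2-p(p+2z).$$
If $p\le0$, the middle expression is nonnegative.

Let $p>0$. From $R\le1+L$ and $KL\le R-m$ we get $L\le(1-m)/(K-1)$. Therefore
$$K^2m^2\Big(1+\frac1L\Big)\ge(1-m)(K-m)\cos^2(\theta/2)\ge0.75\cdot2.75\cdot0.98>2.$$
It follows that
$$p\le\cos\theta-q\le\frac1{K^2}-\frac{m^2}2\le\frac{m^2}{2L}.$$
Since $L^2=z^2+v(w)^2+m^2$, we also have $z\le L-m^2/(2L)\le L-p$. Thus $p(p+2z)\le2Lp\le m^2$. ∎

*Step 2: the induction statement.* Let the proposals arrive at the jump times of an independent Poisson process of rate one. This does not change the sequence of evaluations. Call $u=t^{-1/d}$ the *resolution* at time $t$, so that the resolution decreases with time. The proposals of resolution at least $u$ form a Poisson process with intensity $u^{-d}\mu$.

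Let $\varrho(u)$ be their smallest norm, with $\varrho(u)=1$ if there are none. For each $u\in(0,1]$, $\varrho(u)\to u$ in probability. By monotonicity, the convergence is uniform on compact subsets of $(0,1]$. At resolution $u$, an evaluated point $w$ excludes the set $\{y:K|y-w|<|w|-\varrho(u)\}$.

Consider the following statement, with the convention $q^0=1$.

> $(H_j)$ For every $\varepsilon>0$, with high probability, no proposal $x$ with $|x|\ge q^j$ and with resolution in $[\varepsilon,\tau(|x|)-\varepsilon]$ is evaluated.

The statement $(H_0)$ is trivial.

*Step 3: $(H_j)$ implies $(H_{j+1})$ if $j=0$ or $K\ge3$.* Put $a=q^j$ and fix $\varepsilon>0$. Consider a point $x$ with $s=|x|\in[qa,a]$ and $\tau(s)\ge2\varepsilon$. We will choose a small $\delta>0$, and then a small $\eta\le\min(\delta,\varepsilon/2,ma)$. Define the following subsets of $\mathbb B$:
$$\begin{aligned}
C_x&=\{w:K|w-x|<|w|-\tau(s)+\varepsilon/2\},\\
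E_x&=\{y:a-\eta<|y|<a,\ \ ma+3\delta<v(y)<ma+4\delta,\ \ \xi(y)>0\},\\
B_w&=\{y:K|y-w|<|w|-ma-\delta\}.
\end{aligned}$$
Call a proposal $w$ *admissible* if its resolution is at least $\sigma(|w|)-\eta$.

We claim that the four facts below hold for some $c_0>0$ and all large $d$, uniformly in $x$. The compactness arguments involve only $|x|$ and axial coordinates, so the constants they produce do not depend on $d$.

**(F1)** $E_x\subset C_x$. This follows from Lemma 12(b) when $\delta$ is small.

**(F2)** $(ma+2\delta)^{-d}\mu(E_x)\ge e^{c_0d}$. This follows from the formula for the density of $(\xi,v)$.

**(F3)** If $w\notin C_x$, then $\mu(B_w\cap E_x)\le e^{-c_0d}\mu(E_x)$.

By Lemma 12(d) and compactness, there is $\zeta>0$, independent of $\delta$, such that $L(w)\ge(|w|-ma)/K+\zeta$ for all $w\notin C_x$. So $y\in B_w$ implies $|y-w|^2\le L(w)^2-\zeta^2$. On the other hand, for small $\delta$, every $y\in E_x$ satisfies
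$$|y-w|^2\ge L(w)^2-\zeta^2/2-2\langle y_\perp,w_\perp\rangle.$$
Hence $\langle y_\perp,w_\perp\rangle\ge\zeta^2/4$ on $B_w\cap E_x$. The direction of $y_\perp$ is uniform, so this event has exponentially small probability.

**(F4)** For each $y\in E_x$, the expected number of admissible proposals $w$ with $y\in B_w$ is at most $e^{-c_0d}$.

Let $v_y(w)$ be the distance from $w$ to the line spanned by $y$. If $\eta$ is small, then $y\in B_w$ implies $v_y(w)\le\sigma(|w|)-2\eta$. Otherwise, letting $\eta\to0$ would produce a value $R$ with
$$K\Delta(a,R,\sigma(R))\le R-ma-\delta,$$
contrary to Lemma 12(c). Every proposal counted in (F4) therefore has resolution at least $v_y(w)+\eta$. The second bound in (3) completes the proof of (F4).

Now let $\Pi_x$ be the process of admissible proposals outside $C_x$, and set
$$F=\sum_{w\in\Pi_x}\frac{\mu(B_w\cap E_x)}{\mu(E_x)}.$$
By (F3), each term is at most $e^{-c_0d}$. By (F4), $\mathbb EF\le e^{-c_0d}$. The exponential formula for Poisson sums, with $e^t-1\le2t$ on $[0,1]$, gives $\mathbb E\exp(e^{c_0d}F)\le e^2$. Therefore
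$$\mathbb P(F\ge1/2)\le e^2\exp(-e^{c_0d}/2).$$

Let $\mathcal N_x$ be the event that no proposal of resolution at least $ma+2\delta$ falls in $E_x\setminus\bigcup_{w\in\Pi_x}B_w$. By (F1), the proposals in $E_x$ are independent of $\Pi_x$. Using (F2), we obtain
$$\mathbb P(\mathcal N_x)\le(e^2+1)\exp(-e^{c_0d}/2).\tag{7}$$

Let $G$ be the event that $|\varrho(u)-u|\le\eta$ on $[\eta,1]$ and that the conclusion of $(H_j)$ holds with parameter $\eta$. This event has high probability and does not depend on $x$. On $G$, as long as the resolution is at least $ma+2\delta$, every evaluated point $w$ is admissible and its exclusion ball lies in $B_w$.

Suppose that $G$ holds and $\mathcal N_x$ fails, and take a proposal that witnesses the failure. Either it is evaluated, or it is rejected by an evaluated point outside $\Pi_x$. In both cases a point of $C_x$ has been evaluated by resolution $ma+2\delta$. By Lemma 12(a), this happens before resolution $\tau(s)-\varepsilon$. From that resolution on, $\varrho\le\tau(s)-\varepsilon/2$, so $x$ is excluded.

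Thus, on $G$, a proposal $x$ with $|x|\in[qa,a]$ can violate $(H_{j+1})$ only if $\mathcal N_x$ holds. Inserting such a proposal into the process does not affect $\mathcal N_x$, because $x\in C_x$ and its resolution is below $ma$. By the Mecke formula (Last and Penrose, 2017) and (7), the expected number of such proposals for which $\mathcal N_x$ holds is at most
$$\varepsilon^{-d}(e^2+1)\exp(-e^{c_0d}/2)\longrightarrow0.$$
Together with $(H_j)$, this proves $(H_{j+1})$.

*Step 4: counting the evaluations.* Assume $(H_j)$, and fix $u_0\in(0,m]$ with $u_0\ge mq^j$. Let $0<\eta<u_0$. With high probability, every point $x$ evaluated up to resolution $u_0$ has resolution at least $\max(m|x|,u_0)-\eta$. The expected number of proposals with this property is
$$\int\big(\max(m|x|,u_0)-\eta\big)^{-d}d\mu(x)\le\Big(1-\frac\eta{u_0}\Big)^{-d}m^{-d}\Big(1+d\ln\frac m{u_0}\Big).$$
If $b>1/m$ and $\eta$ is small, this is $o(b^d)$. With high probability, LIPO then reaches resolution $u_0$ in fewer than $n$ evaluations, and so $r_n\le\varrho(u_0)$, which tends to $u_0$ in probability.

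The statement $(H_1)$ holds for every $K$, which proves part 2. If $K=1$, then $q=0$. If $K\ge3$, then $(H_j)$ holds for every $j$. In both cases $u_0$ can be taken arbitrarily small, which proves part 3. ∎

The device of working with proposals that no admissible proposal excludes, whether or not that proposal was evaluated, is adapted from Matérn thinning and the ghost sequential addition model of Torquato and Stillinger (2006).

## Appendix C. Proofs of Section 4

**Proof of Theorem 7.** Translate so that $x^\star=0$. Put
$$\eta=\frac\lambda{3d+3},\qquad\lambda'=\lambda-3\eta=\frac{\lambda d}{d+1},\qquad a_j=\operatorname{diam}(\mathcal X)(1-\eta)^j.$$
We count the evaluations in the shell $a_{j+1}<|x|\le a_j$.

Let $G_j$ be the number of proposals that fall in $B(0,a_j)$ before the first proposal in $B(0,\lambda'a_j)$. By convexity,
$$\mu(B(0,\lambda'a_j))\ge\lambda'^d\,\mu(B(0,a_j)).$$
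So $G_j$ is stochastically dominated by an exponential variable of rate $p=\lambda'^d\ge\lambda^d/e$, and $\mathbb Ee^{pG_j/2}\le2$.

After that first proposal, the error is at most $k\lambda'a_j$. Any two later evaluations in the shell are therefore at distance at least $a_{j+1}/K-\lambda'a_j$. Their radial projections on the sphere of radius $a_j$ are at distance at least
$$a_j\big(1/K-\lambda'-3\eta\big)=2a_j\sin(\theta/2).$$
Hence the shell receives at most $G_j+A(d,\theta)$ evaluations in total.

For $J\ge1$, convexity of the exponential gives $\mathbb E\exp\big(\frac p{2J}\sum_{j<J}G_j\big)\le2$. So, with probability at least $1-\delta$, the first $J$ shells receive at most $JM$ evaluations, where
$$M=A(d,\theta)+2e\lambda^{-d}\ln(2/\delta).$$
This is also true for $J=0$. Take $J=\lceil n/M\rceil-1$. One of the first $n$ evaluations then lies in $B(0,a_J)$, and
$$r_n\le ka_J\le2k\operatorname{diam}(\mathcal X)e^{-\eta n/M}.\qquad∎$$

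**Proof of Corollary 8.** The inequality $1/\sin\theta_K>2K$ follows from $2\sin(\theta/2)>\sin\theta$.

On $\mathbb B$, the function $f(x)=-k\min(|x|,1/K)$ belongs to $\mathcal F(k,c)$, and its angle in Proposition 4 is $\theta_K$. Let $1<b<b'<1/\sin\theta_K$ and $n=\lfloor b'^d\rfloor$. Then $r_n\to k\min(1/b',1/K)>0$ in probability, whereas $e^{-n/b^d}\to0$. Hence $b^\star(K)\ge1/\sin\theta_K$.

In the other direction, Theorem 7 gives, for every $\theta$ with $\lambda>0$,
$$b^\star(K)\le\max\Big(\frac1\lambda,\ \limsup_{d\to\infty}A(d,\theta)^{1/d}\Big).$$
For $\theta=\theta_K$ we have $\lambda=\sin\theta_K$, which proves the last assertion.

Kabatiansky and Levenshtein (1978) proved that, for fixed $0<\theta\le\pi/3$,
$$A(d,\theta)\le(\sin(\theta/2))^{-d}\,2^{-0.599d+o(d)}.$$
Choose $\theta$ so that $\lambda=2^{0.599}\sin(\theta/2)$. Then $\theta<\pi/3$, and $b^\star(K)\le1/\lambda=(1+2^{0.401})K<2.33K$. ∎

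**Proof of Theorem 9.** Here $r_t=\min_{i\le t}|X_i|$. It tends to zero almost surely, because both algorithms do at least as well as an infinite sequence of uniform samples. The ball $B(0,r_t)$ is never excluded when the constant in use is at least $1$.

*Part 1.* Call an evaluation a *record* if it reduces the error. Once $B(0,r_t)\subset\mathcal X$, each record is uniform in the current ball $B(0,r_t)$. The records therefore have independent uniform directions, and they decrease $\ln r_t$ by i.i.d. amounts of mean $1/d$. It suffices to show that the proportion of records among the evaluations tends to one.

Fix $\eta\in(0,1/4)$. At some finite time there are evaluated points $y_1,\dots,y_l$ such that every $x$ satisfies $\langle x,y_i\rangle\ge(1-\eta)|x||y_i|$ for some $i$. Put $\delta=2\eta\min_i|y_i|$. For $|x|\le\delta$ and this $i$,
$$|x-y_i|\le|y_i|-(1-\eta)|x|+\frac{|x|^2}{2|y_i|}\le|y_i|-(1-2\eta)|x|.$$
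So $x$ is excluded whenever $(1-2\eta)|x|>r_t$.

Once $r_t<\delta/2$, an evaluation that falls in $B(0,\delta)$ is thus a record with conditional probability at least $(1-2\eta)^d$. From then on, the evaluations outside $B(0,\delta)$ are $\delta/2$-separated, so they are finite in number. By the strong law for bounded martingale differences, the lower density of the records is at least $(1-2\eta)^d$. Let $\eta\to0$.

*Part 2.* We first show that each exclusion ball meets $B(0,\gamma r_t)$ in a set contained in a ball of radius $r_t$. Rescale so that $r_t=1$, and let the center $y$ of the exclusion ball have norm $R$.

If $R\le K+1$, the exclusion radius $(R-1)/K$ is at most $1$. Otherwise, put $h=1+\sqrt{K^2-1}<R$ and $\alpha=h/R$. By Cauchy–Schwarz, $(R-1)^2\le K^2\big(1+(R-h)^2\big)$. Since $\gamma^2=1+h^2$, every $x$ in the intersection satisfies
$$\begin{aligned}
|x-\alpha y|^2&=(1-\alpha)|x|^2+\alpha|x-y|^2-\alpha(1-\alpha)R^2\\
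&\le1+(1-\alpha)h^2+\alpha(R-h)^2-\alpha(1-\alpha)R^2=1.
\end{aligned}$$
This proves the claim.

Now put $D=2K\gamma/(K-1)$ and $a_j=a_0D^{-j}$, where $B(0,a_0)\subset\mathcal X$. Define the *level* $J_t$ by $a_{J_t+1}<r_t\le a_{J_t}$. Start at a finite stopping time after which $J_t\ge1$ and the constant in use is $K$.

At level $j$, only the evaluated points in the shell $a_{j+1}<|y|\le a_{j-1}$ can exclude a part of $B(0,\gamma r_t)$. Call the time $t$ *crowded* if this shell contains at least $\gamma^d/2$ evaluated points. We count the level changes up to time $n$.

- Each level is left once, and each point belongs to at most two shells. So at most $4n\gamma^{-d}$ level changes occur at crowded times.
- At any other time, the claim shows that at least half of $B(0,\gamma r_t)$ is not excluded. The next evaluation then changes the level with conditional probability at most $2\gamma^{-d}$. The same bound holds for a uniform step of AdaLIPO. Almost surely, there are at most $2n\gamma^{-d}+o(n)$ such changes.

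Given that level $j$ is left, the new point is uniform on $B(0,a_{j+1})$. The successive level increments are therefore i.i.d. with mean $1/(1-D^{-d})\le2$. It follows that $\limsup J_n/n\le12\gamma^{-d}$ almost surely. Since $r_n>a_0D^{-J_n-1}$, the proof is complete. ∎

## References

F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. In *Advances in Neural Information Processing Systems*, 2021.

W. P. Baritompa, B. Zhang, R. H. Mladineo, G. R. Wood, and Z. B. Zabinsky. Towards pure adaptive search. *Journal of Global Optimization*, 7:93–110, 1995.

C. Bouttier, T. Cesari, M. Ducoffe, and S. Gerchinovitz. Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization. arXiv:2002.02390, 2020.

M. Campos, M. Jenssen, M. Michelen, and J. Sahasrabudhe. A new lower bound for sphere packing. arXiv:2312.10026, 2023.

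M. Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. *Electronic Communications in Probability*, 23, 2018.

F. Fourati, S. Kharrat, V. Aggarwal, and M.-S. Alouini. Every call is precious: Global optimization of black-box functions with unknown Lipschitz constants. In *International Conference on Artificial Intelligence and Statistics*, 2025.

G. A. Kabatiansky and V. I. Levenshtein. On bounds for packings on a sphere and in space. *Problems of Information Transmission*, 14(1):1–17, 1978.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

C. Malherbe and N. Vayatis. Global optimization of Lipschitz functions. arXiv:1703.02628, 2017.

R. Munos. From bandits to Monte-Carlo tree search: The optimistic principle applied to optimization and planning. *Foundations and Trends in Machine Learning*, 7(1):1–129, 2014.

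S. A. Piyavskii. An algorithm for finding the absolute extremum of a function. *USSR Computational Mathematics and Mathematical Physics*, 12(4):57–67, 1972.

C. E. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell System Technical Journal*, 38:611–656, 1959.

B. O. Shubert. A sequential method seeking the global maximum of a function. *SIAM Journal on Numerical Analysis*, 9(3):379–388, 1972.

S. Torquato and F. H. Stillinger. Exactly solvable disordered sphere-packing model in arbitrary-dimensional Euclidean spaces. *Physical Review E*, 73:031106, 2006.

Z. B. Zabinsky and R. L. Smith. Pure adaptive search in global optimization. *Mathematical Programming*, 53:323–338, 1992.

R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.
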